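# Two Copies Suffice: A Square-Root Law for Estimating Conditional Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplicative estimation of the conditional entropy $H=H(Z\mid Y)$ of a distribution on $m$-bit strings from *probability-revealing conditional samples*. For the unconditional entropy, Golia, Juba and Meel (CAV 2022) showed that the number of queries need not grow as the entropy shrinks. We ask whether this remains true once we condition on what an observer already knows. We also ask whether it helps to condition several independent copies of the distribution on a joint event, as self-composition does in program verification. A query on $k$ copies is charged $k$.

At constant accuracy, we determine the worst-case cost up to factors polynomial in $m$ and $\log(1/H)$. With one copy it is $1/H$, even if $Y$ is uniform. With two copies, $O(m^5\varepsilon^{-5}/\sqrt H)$ queries give a $(1\pm\varepsilon)$-estimate with probability $9/10$. Further copies do not improve the exponent: the cost is always $\Omega\big(1/\sqrt{H\log(1/H)}\big)$. If $Y$ is uniform on its support, two copies remove the dependence on $H$, and $O(m^2/\varepsilon^2)$ queries suffice. For the mutual information $I$, the cost is $\Omega(1/I)$ with any number of copies. The lower bounds concern the oracle model, for small $H$ (or $I$) and domains in which $Y$ may take at least about $1/H$ (or $1/I$) values.

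## 1 Introduction

We consider the problem of estimating $H(Z\mid Y)$ to small relative error when it may be exponentially small. The problem arises in quantitative information flow (QIF). If a deterministic program maps a secret and an attacker-controlled input $C$ to an output $O$, then its Shannon leakage is $H(O\mid C)$ [CHM07]. This can be far below $H(O)$. For example, a password checker that echoes one bit of a uniformly random guess has $H(O)$ at least one bit, while its leakage is exponentially small.

Golia, Juba and Meel [GJM22] studied the unconditional entropy using an oracle, $\mathsf{PROC}$, that combines conditional sampling [CFGM16, CRS15] with probability-revealing samples [OS18]. Given a set $S$, it returns a sample from $D$ conditioned on $S$, along with that sample's probability under $D$. They obtained multiplicative estimates from $O(m\varepsilon^{-2}\log\frac1\delta)$ queries, however small the entropy is. Without conditioning, the cost scales inversely with the entropy [BDKR05, GMV09].

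Their concluding discussion treats an estimate of $H(Z\mid Y)$ as available, and asks about the mutual information. But the identity $H(Z\mid Y)=H(Y,Z)-H(Y)$ only gives error $\varepsilon H(Y,Z)$, which may be much larger than the quantity we want. We know of no earlier analysis of the conditional entropy in this model.

Program verification suggests an additional resource. To show that $Z$ is not a function of $Y$, one composes the program with a copy of itself and searches for two runs that agree on $Y$ and differ on $Z$ [BDR04, TA05]. A constrained sampler can be run on such a pair of copies. We write $\mathsf{PROC}^k$ for the oracle that conditions $k$ independent copies on an arbitrary joint event, and we ask:

> *What does it cost to estimate a small conditional entropy, and how does the cost depend on the number of copies that may be conditioned together?*

### 1.1 Our contribution

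We show that the second copy helps greatly, and that further copies do not improve the exponent. The table gives the worst-case cost at constant accuracy when the target has order $h$. A $k$-copy query costs $k$, and $\tilde\Theta$ hides factors polynomial in $m$ and $\log(1/h)$. The lower bounds assume that $h$ is small and that the domain of $Y$ has at least $1/h$ elements.

| Target | One copy | Two or more copies |
|---|---|---|
| $H(Z\mid Y)$, arbitrary $Y$ | $\tilde\Theta(1/h)$ | $\tilde\Theta(1/\sqrt h)$ |
| $H(Z\mid Y)$, uniform $Y$ | $\tilde\Theta(1/h)$ | $O(m^2)$, independent of $h$ |
| $I(Y;Z)$ | $\Omega(1/h)$ | $\Omega(1/h)$ |

The hard instances have $m=O(\log\frac1h)$, so on their domains the $\tilde\Theta$ bounds are tight up to polylogarithmic factors. We also interpolate between the first two rows. Suppose that the positive probabilities of $Y$ are within a known factor $\kappa$ of one another. Then two copies give cost $\kappa\cdot\mathrm{poly}(m,1/\varepsilon,\log\kappa)$, independent of $H$. On domains with at least $\kappa$ values of $Y$, cost $\Omega(\kappa/\log\kappa)$ is necessary. The last row gives a negative answer, in the oracle model, to the question of [GJM22] about mutual information.

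Both sides of the square-root law come from a geometric mean. Suppose that $Z$ is a bit, and that some $y$ has joint probabilities $a\gg b$. Its contribution to $H$ is roughly $b$, but two copies that disagree on $Z$ see it with weight roughly $ab$. Thus it looks as important as a value with probabilities $(\sqrt{ab},\sqrt{ab})$, which contributes far more. The upper bound uses the fact that these geometric means sum to at most $\sqrt H$. The lower bound shows that the confusion persists for every number of copies.

Several of our tools are borrowed. We estimate set probabilities by the method of Kumar, Meel and Pote [KMP23], and we subsample by levels as in Indyk and Woodruff [IW05]. Conditioning away values that have already been seen extends the exclusion step of [GJM22]. Chakraborty, Kumar and Meel [CKM22] proved lower bounds for support size with the one-copy oracle. Feldman and Ghazi [FG17] studied queries on $k$-tuples in the statistical query model, where increasing $k$ gives a strict hierarchy.

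### 1.2 On the application to Quantitative Information Flow

Self-composition has been used to compute leakage exactly [BKR09], and Yasuoka and Terauchi [YT10] showed that comparing leakages exactly is not a $k$-safety property for any $k$. Our results concern approximation. When the controlled input is uniform, a sampler on two copies of the program and an exact model counter give a multiplicative estimate of the leakage with $O(m\varepsilon^{-2}\log\frac1\delta)$ calls. This is the bound that [GJM22] obtained for $H(O)$. Our results are theoretical, and we report no experiments.

### 1.3 Organization of the rest of the paper

Section 2 defines the model. Section 3 presents the algorithms and their analysis, and Section 4 proves the lower bounds. Section 5 describes the application to QIF, and Section 6 concludes.

## 2 Preliminaries

Logarithms are natural. Let $D$ be the distribution of $(Y,Z)$ on $\Omega=\mathcal Y\times\mathcal Z$, where $\mathcal Y$ and $\mathcal Z$ are Boolean cubes of total dimension $m\ge1$. We call $(y,z)$ a *cell* and $y$ a *column*. Define
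$$p(y)=\sum_z D(y,z),\qquad c(y)=\sum_z D(y,z)\ln\frac{p(y)}{D(y,z)},\qquad H=H(Z\mid Y)=\sum_y c(y).$$
A set of columns is *$\kappa$-balanced* if the positive values of $p$ on it are within a factor $\kappa$ of one another.

Given $S\subseteq\Omega^k$, the oracle $\mathsf{PROC}^k$ returns $\bot$ if $D^{\otimes k}(S)=0$. Otherwise it returns $(x_1,\dots,x_k)$, drawn from $D^{\otimes k}$ conditioned on $S$, together with $D(x_1),\dots,D(x_k)$. We call $k$ the *arity* of the query. The *cost* of a run is the sum of the arities of its queries.

For $B\subseteq\mathcal Y$, the *disagreement event* is
$$E_B=\{((y,z),(y,z')): y\in B,\ z\ne z'\}.$$
We put
$$w(y)=D^{\otimes2}(E_{\{y\}})=\sum_zD(y,z)\,(p(y)-D(y,z)).$$
Note that $w(y)=0$ if and only if $c(y)=0$.

The first lemma is essentially from [KMP23]. We include its short proof.

**Lemma 1.** *Let $k\in\{1,2\}$, $S\subseteq\Omega^k$ and $\eta\in(0,1]$. There is a procedure $\mathsf{Mass}(S,\eta,\delta)$ that makes $O(m^2\eta^{-2}\log\frac2\delta)$ queries to $\mathsf{PROC}^k$ and returns a value in $(1\pm\eta)D^{\otimes k}(S)$ with probability at least $1-\delta$.*

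*Proof.* Write $P=D^{\otimes k}$ and $n=km$. Query $S$, and return $0$ if the answer is $\bot$. Otherwise we obtain $x$ and $P(x)$. Let $S_i$ consist of the elements of $S$ that agree with $x$ on the first $i$ bits, and let $\pi_i=P(S_i)/P(S_{i-1})$. Then $P(S)=P(x)\prod_{i=1}^n1/\pi_i$.

Let $r=\lceil40n/\eta^2\rceil$. For each $i$, query $S_{i-1}$ until $r$ answers lie in $S_i$, and let $N_i$ be the number of queries used. Given $x$, the variables $N_i/r$ are independent, with mean $1/\pi_i$ and second moment at most $(1+1/r)/\pi_i^2$. So $P(x)\prod_iN_i/r$ is unbiased, with relative variance at most $(1+1/r)^n-1\le\eta^2/20$.

Over the choice of $x$ we have $\mathbb E[1/\pi_i]\le2$, so $\mathbb E\sum_iN_i\le2nr$. Abort after $40nr$ queries. By Chebyshev's and Markov's inequalities, we succeed with probability at least $9/10$. Finally, take the median of $O(\log\frac2\delta)$ runs. ∎

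We also use the following fact. Suppose that $F\ge0$, $A'\ge A\ge0$, and $\Pr[F>t]\le e^{A-t}$ for all $t\ge 0$. Then
$$\mathbb EF\le A+1,\qquad \mathbb E\big[F\,(F-A')_+\big]\le(A'+2)\,e^{A-A'}.\tag{1}$$
Both bounds follow by integrating the tail, using $F(F-A')_+=(F-A')_+^2+A'(F-A')_+$ for the second. We will combine (1) with the inequality $F^2\le A'F+F(F-A')_+$.

## 3 CondEntropyEstimation: Efficient Estimation of $H(Z\mid Y)$

### 3.1 Technical Overview

Conditioning two copies on $E_B$ selects a column with probability proportional to $w(y)$. If the columns of $B$ have similar probabilities, this is a good importance sampler for $\sum_{y\in B}c(y)$. It handles balanced marginals and, in particular, it lets us evaluate any single $c(y)$.

In general, $w(y)$ is roughly $p(y)c(y)$, so a heavy and almost deterministic column can hide a light column with a much larger contribution. Two inequalities limit this effect. First, $\sum_y\sqrt{w(y)}\le\sqrt H$. Second, $c(y)=O(m\sqrt{w(y)})$ unless $c(y)$ is negligible.

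Now draw columns with weights $w$, *without replacement*. We will see that, in expectation, at most $\sqrt H/(2\sqrt{w(y)})$ columns are drawn before $y$. Hence a column that carries a constant fraction of $H$ appears within $O(m/\sqrt H)$ draws.

To reach the smaller contributions, we repeat this inside random subsets of density $2^{-j}$. Subsampling scales the sum of the square roots by $2^{-j}$, so the same number of draws finds contributions that are $2^j$ times smaller.

### 3.2 Algorithm Description

Let $\phi(x)=x/(1-e^{-x})$ for $x>0$, and $\phi(0)=1$. The subroutine $\mathsf{PairEst}$ estimates $\sum_{y\in B}c(y)$ for a $\kappa$-balanced set $B$.

**Algorithm 1.** $\mathsf{PairEst}(B,\kappa,\eta)$

1. If $\mathsf{PROC}^2(E_B)=\bot$, return $0$.
2. Set $\hat W\gets\mathsf{Mass}(E_B,\eta/10,1/10)$ and $t\gets\lceil1000\,\kappa(2m+8+6\ln\kappa)/\eta^2\rceil$.
3. For $i=1,\dots,t$:
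   - Query $\mathsf{PROC}^2(E_B)$, and let $(y,z)$ be the first cell returned.
   - Set $\hat p\gets\mathsf{Mass}(\{y\}\times\mathcal Z,\ \eta/10,\ 1/(10t))$. If $\kappa=1$, instead compute $\hat p$ only once, with failure probability $1/10$, and reuse it.
   - Set $\hat V_i\gets\phi\big(\max\{0,\ln(\hat p/D(y,z))\}\big)/\hat p$.
4. Return $\hat W\cdot\frac1t\sum_i\hat V_i$.

In the next two algorithms, $\eta=\varepsilon/32$, and $\hat c(y)$ is the median of $O(m)$ runs of $\mathsf{PairEst}(\{y\},1,\eta)$. This value is computed when first needed and is then stored. Given a threshold $\tau$, the *level* of $y$ is the least $j\in\{0,\dots,m\}$ with $2^j\hat c(y)\ge\tau$, if there is one.

**Algorithm 2.** $\mathsf{LevelEst}(\tau,T)$

1. Choose a uniformly random affine map $f:\mathcal Y\to\mathbb F_2^m$, and set $R\gets0$.
2. For $j=0,\dots,m$:
   - Set $B\gets B_j:=\{y:\text{the first $j$ bits of $f(y)$ are }0\}$.
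   - Repeat $T$ times, stopping early if the oracle answers $\bot$: query $\mathsf{PROC}^2(E_B)$ and remove the returned column $y$ from $B$. If $y$ has level $j$, add $2^j\hat c(y)$ to $R$.
3. Return $R$.

**Algorithm 3.** $\mathsf{CondEntropyEstimation}(\varepsilon)$

1. If $\mathsf{PROC}^2(E_{\mathcal Y})=\bot$, return $0$.
2. For $g=m,\ m/2,\ m/4,\dots$:
   - Set $\tau\gets\eta^2g/100$ and $T\gets\lceil750\,m\sqrt g/(\eta\tau)\rceil$.
   - If $\tau\le4^{-m}$, return $\sum_{y\in\mathcal Y}\hat c(y)$.
   - Set $R\gets\mathsf{LevelEst}(\tau,T)$. If $R\ge g/4$, return $R$.

Here $g$ is a guess for $H$, so the algorithm needs no prior bound on $H$.

### 3.3 Theoretical Analysis

**Theorem 2.** *Let $\varepsilon\in(0,1]$. If $H=0$, then $\mathsf{CondEntropyEstimation}$ returns $0$ after one query. Otherwise, with probability at least $9/10$, it returns a value in $(1\pm\varepsilon)H$ after $O(m^5\varepsilon^{-5}/\sqrt H)$ queries of arity at most two.*

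**Theorem 3.** *Let $\varepsilon\in(0,1]$, and let $B$ be $\kappa$-balanced for a known $\kappa$. The median of $O(\log\frac2\delta)$ runs of $\mathsf{PairEst}(B,\kappa,\varepsilon)$ lies in $(1\pm\varepsilon)\sum_{y\in B}c(y)$ with probability at least $1-\delta$. Each run makes $\kappa\cdot\mathrm{poly}(m,1/\varepsilon,\log\kappa)$ queries of arity at most two, and only $O(m^2/\varepsilon^2)$ if $\kappa=1$. Taking $B=\mathcal Y$ gives an estimate of $H$.*

We begin with the random variable that $\mathsf{PairEst}$ averages. The function $\phi$ has derivative
$$\phi'(x)=\frac{1-e^{-x}-xe^{-x}}{(1-e^{-x})^2}.$$
This lies in $[0,1]$, because $e^x\ge1+x$ and $e^{-x}\ge1-x$. Hence $\phi$ is $1$-Lipschitz on $[0,\infty)$, and $\max\{1,x\}\le\phi(x)\le1+x$.

**Lemma 4.** *Let $B$ be $\kappa$-balanced, with $W=\sum_{y\in B}w(y)>0$. Let $(y,z)$ be the first cell returned by $\mathsf{PROC}^2(E_B)$, and put $X=\ln(p(y)/D(y,z))$ and $V=\phi(X)/p(y)$. Then*
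$$W\cdot\mathbb EV=\sum_{y\in B}c(y),\qquad \mathbb EV^2\le\kappa(2m+8+6\ln\kappa)\,(\mathbb EV)^2.$$
*If $B=\{y\}$, then also $\mathbb E\phi(X)\le m+2+\ln(p(y)^2/w(y))$.*

*Proof.* The cell $(y,z)$ is returned with probability $D(y,z)(p(y)-D(y,z))/W$, and on this cell $V=X/(p(y)-D(y,z))$. This gives the identity, since cells with $D(y,z)=p(y)$ contribute nothing to either side.

Let $p_-$ be the least positive value of $p$ on $B$, and let $p_+=\kappa p_-$. Put $\Lambda=\ln(p_+^2/W)$, $F=\phi(X)$ and $\mu=\mathbb EF\ge1$. Since $W\le2^mp_+^2$, we have $\Lambda\ge-m$.

Each cell is returned with probability at most $e^{\Lambda-X}$, and there are $2^m$ cells. As $F\le1+X$, it follows that
$$\Pr[F>t]\le e^{A-t},\qquad\text{where } A=1+m+\Lambda.$$
By (1), $\mu\le A+1$. For $B=\{y\}$ we may take $\kappa=1$, and this is the last claim.

Now apply (1) with $A'=A+\ln\kappa$, and use $1/p_+\le\mathbb EV/\mu\le\mathbb EV$:
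$$\mathbb EV^2\le\frac1{p_-}\,\mathbb E\frac{F^2}{p(y)}\le\frac1{p_-}\Big(A'\,\mathbb EV+\frac{A'+2}{\kappa p_-}\Big)\le\frac{\kappa}{p_+}(2A'+2)\,\mathbb EV\le\kappa\,\frac{2A'+2}{\mu}\,(\mathbb EV)^2.$$

It remains to bound $A'$ in terms of $\mu$. Let $X'$ be the analogue of $X$ for the second cell. The returned pair has weight $p(y)^2e^{-X-X'}\le W$, so $X+X'\ge\Lambda-2\ln\kappa$. By symmetry, $\mathbb EX'=\mathbb EX\le\mu$. Therefore $A'\le1+m+2\mu+3\ln\kappa$, and $(2A'+2)/\mu\le2m+8+6\ln\kappa$. ∎

*Proof of Theorem 3.* Write $\eta=\varepsilon$ in this proof. The case $W=0$ is handled exactly in line 1, so assume $W>0$.

Let $V_i$ be the true value of $V$ for the $i$th sample. By Lemma 4 and Chebyshev's inequality, the mean of the $V_i$ lies in $(1\pm\eta/10)\mathbb EV$ with probability at least $9/10$. With probability at least $7/10$, this holds and all calls to $\mathsf{Mass}$ succeed.

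In that event, the argument of $\phi$ is within $\eta/9$ of $X$. Since $\phi$ is $1$-Lipschitz and at least $1$, its computed value lies in $(1\pm\eta/9)\phi(X)$. There are four sources of error: $\hat W$, $\hat p$, the value of $\phi$, and the sample mean. Each contributes a factor between $e^{-\eta/8}$ and $e^{\eta/8}$, so the output lies in $(1\pm\eta)W\,\mathbb EV$. Taking the median raises the confidence to $1-\delta$.

By Lemma 1, a run makes $O(tm^2\eta^{-2}\log t)$ queries in general, and $O(t+m^2\eta^{-2})$ queries if $\kappa=1$. ∎

We next prove the two inequalities from the overview. Write $v(y)=\sqrt{w(y)}$.

**Lemma 5.** *We have $\sum_yv(y)\le\sqrt H$. Moreover, if $c(y)\ge e^{-3m}$, then $c(y)\le15m\,v(y)$.*

*Proof.* Since $\ln(1/q)\ge1-q$, we have $w(y)\le p(y)c(y)$. The first claim follows by Cauchy–Schwarz.

For the second, Lemma 4 with $B=\{y\}$ gives $c=(w/p)\,\mathbb E\phi(X)$. Since $v\le p\le1$, its last claim yields
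$$c\le v\,\big(m+2+2\ln(1/v)\big).$$
The right side is increasing for $v\in(0,1]$. If $v<e^{-6m}$, it is at most $15me^{-6m}<e^{-3m}$, contrary to assumption. So $v\ge e^{-6m}$, and $c\le(13m+2)v\le15mv$. ∎

The values $\hat c(y)$ are computed with fresh randomness, so we may regard all of them as drawn in advance. By Theorem 3 and a union bound, with probability at least $0.99$,
$$\hat c(y)\in(1\pm\eta)\,c(y)\quad\text{for every }y.\tag{2}$$
Each value costs $O(m^3/\eta^2)$ queries. Fix values that satisfy (2), and let $\tilde H=\sum_y\hat c(y)$.

**Lemma 6.** *Suppose that $g\ge\tilde H$, and let $\tau>4^{-m}$ and $T$ be as in Algorithm 3. The output $R$ of $\mathsf{LevelEst}(\tau,T)$ satisfies*
$$\Pr\big[|R-\tilde H|>3\eta g\big]\le\frac{\tilde H}{25g}.$$

*Proof.* Let $j(y)$ denote the level of $y$. We compare $R$ with the ideal sum
$$R^*=\sum_{y\text{ with a level}}2^{j(y)}\,\hat c(y)\,\mathbf 1[y\in B_{j(y)}].$$

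A column without a level has $\hat c(y)<\tau2^{-m}$. Hence $0\le\tilde H-\mathbb ER^*\le\tau\le\eta g$.

The values $f(y)$ are pairwise independent. Columns of level $0$ add no variance, and all other columns with a level have $2^{j(y)}\hat c(y)<2\tau$. So $\operatorname{Var}R^*\le2\tau\tilde H$, and
$$\Pr\big[|R^*-\mathbb ER^*|>\eta g\big]\le\frac{\tilde H}{50g}.$$

The difference $R^*-R\ge0$ comes from columns that the algorithm misses. Fix a column $y$ of level $j$, and condition on $y\in B_j$. Imagine that the draws from $B_j$ continue until the oracle answers $\bot$. Another column $y'\in B_j$ is drawn before $y$ with probability
$$\frac{w(y')}{w(y')+w(y)}\le\frac{v(y')}{2v(y)}.$$
Also, $y'$ lies in $B_j$ with conditional probability $2^{-j}$. The column $y$ is missed only if at least $T$ columns precede it. By Markov's inequality and Lemma 5,
$$\Pr[y\text{ is missed}\mid y\in B_j]\le\frac{2^{-j}\sqrt H}{2\,v(y)\,T}.$$

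We have $c(y)\ge\hat c(y)/2>8^{-m}/2\ge e^{-3m}$. So Lemma 5 gives
$$2^{-j}\le\frac{\hat c(y)}{\tau}\le\frac{15(1+\eta)\,m\,v(y)}{\tau}.$$
Since $H\le g/(1-\eta)$, the probability of a miss is at most $15m\sqrt g/(\tau T)\le\eta/50$.

It follows that $\mathbb E[R^*-R]\le\eta\tilde H/50$, and so $\Pr[R^*-R>\eta g]\le\tilde H/(50g)$. Adding the three errors proves the lemma. ∎

We can now prove the main upper bound.

*Proof of Theorem 2.* Line 1 detects exactly the case $H=0$. Assume that $H>0$ and that (2) holds. Then $\tilde H\le(1+\eta)m\ln2<m$, so there is a last guess $g^*\ge\tilde H$, and it satisfies $g^*<2\tilde H$.

The failure probabilities in Lemma 6 form a geometric series over the guesses $g\ge g^*$, with sum at most $2/25$. Suppose that none of these failures occurs. Together with (2), this has probability at least $0.91$.

The algorithm then stops no later than $g^*$. Indeed, if it calls $\mathsf{LevelEst}$ at that guess, then $R\ge g^*/2-3\eta g^*\ge g^*/4$.

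If the algorithm returns $\sum_y\hat c(y)$, the answer is accurate by (2). If it returns $R$ at a guess $g$, then $\tilde H\ge g/4-3\eta g\ge5g/32$. Hence $|R-\tilde H|\le20\eta\tilde H$, and $R\in(1\pm22\eta)H\subseteq(1\pm\varepsilon)H$.

A call to $\mathsf{LevelEst}$ draws at most $(m+1)T=O(m^2\eta^{-3}/\sqrt g)$ columns. Including their evaluation, it makes $O(m^5\eta^{-5}/\sqrt g)$ queries. The exhaustive sum is within the same bound, because it is computed only when $2^m\le\tau^{-1/2}=10/(\eta\sqrt g)$. These bounds grow geometrically as $g$ is halved, and $g^*\ge H/2$, which gives the stated total. ∎

For comparison, we record what one copy achieves.

**Proposition 7.** *Suppose that $H\ge h$ for a known $h\in(0,1]$. Then $h^{-1}\mathrm{poly}(m,1/\varepsilon,\log\frac1h)$ queries of arity one give a value in $(1\pm\varepsilon)H$ with probability at least $2/3$.*

*Proof.* For $(y,z)\sim D$, the variable $X=\ln(p(y)/D(y,z))$ has mean $H$, and $\Pr[X>t]\le e^{m-t}$. By (1) with $A'=m+\ln(1/h)$, we have $\mathbb EX^2\le(2A'+2)H$. So it suffices to average $O(A'/(\varepsilon^2h))$ samples of $X$, each computed to relative error $\varepsilon/3$.

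Write $X=\ln(1+r/D(y,z))$, where $r=D(\{y\}\times(\mathcal Z\setminus\{z\}))$. By concavity, a $(1\pm\varepsilon/3)$-estimate of $r$ gives such an estimate of $X$. Lemma 1 provides these estimates, with confidence high enough for a union bound over the samples. ∎

## 4 Lower Bounds

Fix a sufficiently large absolute constant $K$. We say that an algorithm *estimates a quantity at scale $h$* if it is correct within a factor $1\pm\frac12$, with probability at least $2/3$, whenever the quantity lies in $[h/K,Kh]$. Algorithms may be adaptive, and cost means worst-case cost.

**Theorem 8.** *Let $h$ be sufficiently small, $\mathcal Z=\{0,1\}$ and $|\mathcal Y|\ge1/h$.*

*(a) With queries of arity one, estimating $H(Z\mid Y)$ at scale $h$ costs $\Omega(1/h)$, even if $Y$ is uniform on a known set.*

*(b) With queries of arbitrary arity, estimating $H(Z\mid Y)$ at scale $h$ costs $\Omega\big(1/\sqrt{h\ln(1/h)}\big)$.*

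*(c) With queries of arbitrary arity, estimating $I(Y;Z)$ at scale $h$ costs $\Omega(1/h)$.*

All three parts hide one special column among decoys. Fix $N\le|\mathcal Y|$ and $a,b>0$. For $s,t>0$ with $(N-1)(a+b)+s+t=1$, define a random distribution $\mathcal D(s,t)$ as follows.

- Choose $u\in[N]$ uniformly, and give the two cells of column $u$ the probabilities $(s,t)$.
- Independently give every other column of $[N]$ the probabilities $(a,b)$ or $(b,a)$, each with probability $1/2$.

We say that $(s,t)$ is *masked up to arity $k$* if
$$s^it^j\le a^ib^j+a^jb^i\qquad\text{for all integers }i,j\ge0\text{ with }1\le i+j\le k.$$

**Lemma 9.** *Let $(s,t)$ and $(s',t')$ be masked up to arity $k$, with $s+t=s'+t'$. Consider an algorithm of cost at most $Q$ whose queries have arity at most $k$. Its probabilities of accepting $\mathcal D(s,t)$ and $\mathcal D(s',t')$ differ by at most $2Q/N$.*

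*Proof.* Fix the algorithm's coins. The oracle also makes sense for weights that do not sum to one: it samples tuples in proportion to the product of their weights, and reveals those weights. We enforce the cost and arity bounds on these inputs too.

Fix $u$ and the orientations of the other columns. Consider the four weight functions in which column $u$ is $(a,b)$, $(b,a)$, $(s,t)$ or $(s',t')$. Index them by $0,1,2,3$, respectively. They have the same support, so they answer $\bot$ on the same queries.

Say that a tuple *touches* $u$ if one of its cells lies in column $u$. For a query $S$, let $\alpha$ be the total weight of the tuples of $S$ that do not touch $u$. This is the same for all four functions. Let $\beta_\ell$ be the weight of the remaining tuples under function $\ell$.

Masking, applied to each tuple, gives $\beta_2,\beta_3\le\beta_0+\beta_1$. So, whenever $\alpha>0$,
$$\frac\alpha{\alpha+\beta_\ell}\ \ge\ \frac\alpha{\alpha+\beta_0+\beta_1}\ \ge\ \frac\alpha{\alpha+\beta_0}\cdot\frac\alpha{\alpha+\beta_1}\qquad(\ell=2,3).\tag{3}$$

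Let $\omega$ be a complete transcript in which no answer touches $u$. Its probability under function $\ell$ factors as $P(\omega)\rho_\ell(\omega)$. Both factors are products over the answers other than $\bot$:

- $P(\omega)$ multiplies the weights of the returned tuples, each divided by the corresponding $\alpha$;
- $\rho_\ell(\omega)$ multiplies the ratios $\alpha/(\alpha+\beta_\ell)$.

The factor $P$ does not depend on $\ell$. Also, $\sum_\omega P(\omega)\le1$, since at each step its factors sum to at most one over the possible answers. By (3),
$$\min\{\rho_2,\rho_3\}\ge\rho_0\rho_1\ge\rho_0+\rho_1-1.$$
Thus the total variation distance between the transcripts under functions $2$ and $3$ is at most
$$1-\sum_\omega P(\omega)\big(\rho_0(\omega)+\rho_1(\omega)-1\big)\le\Pr\nolimits_0[\text{some answer touches }u]+\Pr\nolimits_1[\text{some answer touches }u].$$

Now average over $u$ and the orientations. The right side becomes twice the probability of touching $u$ when all $N$ columns are randomly oriented decoys. In that experiment $u$ is independent of the run, and the run touches at most $Q$ columns. So the average is at most $2Q/N$. ∎

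*Proof of Theorem 8.* In each part we give two masked pairs with equal sums. The target is constant on each of the two ensembles. Both values are $\Theta(h)$, and their ratio exceeds $3$. An estimator therefore distinguishes the ensembles with advantage at least $1/3$, and Lemma 9 gives $Q\ge N/6$. Write $h_2$ for the binary entropy function.

**(a)** Take $N=\lfloor1/(4h)\rfloor$, and choose $\theta$ with $h_2(\theta)=h$. Let
$$(a,b)=(s',t')=\tfrac1N(1-\theta,\theta),\qquad(s,t)=\tfrac1N(\tfrac12,\tfrac12).$$
Both pairs are masked up to arity one, and $Y$ is uniform on $[N]$. The conditional entropies are $h$ and $(1-1/N)h+(\ln2)/N$. The latter is $O(h)$ and exceeds $3h$.

**(b)** For large $M$, put $L=1+\ln(M^2+1)$ and $N=\lfloor M/(3L)\rfloor$. Let
$$(a,b)=\lambda(M^2,1),\qquad(s,t)=\lambda(M,M),\qquad(s',t')=\lambda(2M-1,1),$$
where $1/\lambda=(N-1)(M^2+1)+2M$. Both pairs are masked at every arity, because
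$$M^{i+j}\le M^{2\max\{i,j\}}\qquad\text{and}\qquad(2M-1)^i\le M^{2i}.$$

A decoy contributes between $\lambda(L-1)$ and $\lambda L$ to the conditional entropy. The column $(s',t')$ contributes at most $\lambda L$, while $(s,t)$ contributes $2\lambda M\ln2$. So both conditional entropies are $\Theta(\lambda M)$. One is at most $\lambda M/3$, and the other exceeds $\lambda M$.

Finally, $\lambda M=\Theta(M^{-2}\ln M)$. Taking $M=\sqrt{\ln(1/h)/h}$ gives $\lambda M=\Theta(h)$ and $N=\Theta\big(1/\sqrt{h\ln(1/h)}\big)$.

**(c)** Take $N=\lfloor1/h\rfloor$ and $1/\lambda=14(N-1)+8$. Let
$$(a,b)=\lambda(7,7),\qquad(s,t)=\lambda(7,1),\qquad(s',t')=\lambda(5,3).$$
Both pairs are masked at every arity. In both ensembles $H(Z)=\ln2-O(\lambda^2)$. The mutual informations are therefore
$$8\lambda\big(\ln2-h_2(\tfrac18)\big)-O(\lambda^2)\qquad\text{and}\qquad8\lambda\big(\ln2-h_2(\tfrac38)\big)-O(\lambda^2).$$
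The coefficients of $\lambda$ are $2.53\ldots$ and $0.25\ldots$, as required. ∎

The marginals in part (b) are $M$-balanced. Setting $M=\kappa$ shows that the linear dependence on $\kappa$ in Theorem 3 is nearly optimal.

**Corollary 10.** *Let $\kappa$ be sufficiently large, $\mathcal Z=\{0,1\}$ and $|\mathcal Y|\ge\kappa$. Suppose that an algorithm estimates $H$ within $1\pm\frac12$, with probability at least $2/3$, whenever $\mathcal Y$ is $\kappa$-balanced. Then it costs $\Omega(\kappa/\ln\kappa)$, whatever arities it uses.*

The proof of Lemma 9 is unchanged if the oracle reveals the probabilities of both cells in every column it returns. In particular, revealing $p(y)$ does not help.

Golia et al. also suggest a stronger one-copy oracle that reveals conditional probabilities, and hence $D(S)$. That oracle cannot replace the second copy either. Let two players hold nonzero vectors $x,x'\in\{0,1\}^N$, and let $D(y,0)=x_y/n$ and $D(y,1)=x'_y/n$, where $n=|x|+|x'|$. Then $H=0$ if the supports are disjoint, and $H\ge(\ln2)/N$ otherwise. The players can simulate a query with $O(\log N)$ bits: they exchange their counts in $S$, choose one player accordingly, and let that player announce a sample. Randomized set disjointness needs $\Omega(N)$ bits [KS92], so distinguishing the two cases takes $\Omega(N/\log N)$ queries.

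## 5 Application to Quantitative Information Flow

As in [GJM22], model a program by a Boolean formula $\varphi$ whose inputs determine its remaining variables. Let $Y$ and $Z$ be two blocks of variables, and let $D$ be their distribution under a uniformly random solution.

To implement $\mathsf{PROC}^2(S)$, we sample a uniform solution of $\varphi\wedge\varphi'\wedge\psi_S$. Here $\varphi'$ is a copy of $\varphi$ on fresh variables, and $\psi_S$ describes $S$. Each revealed probability is a ratio of two model counts for the original formula. Our algorithms need only equality and inequality constraints between the copies, fixed bits, parity constraints and lists of excluded columns.

For the leakage, take $Y=C$ and $Z=O$. An exact counter replaces each call to $\mathsf{Mass}$ by a ratio of counts. The proof of Theorem 3 then gives the following.

**Corollary 11.** *Suppose that $C$ is uniform on its support, and let $m=|C|+|O|$. With $O(m\varepsilon^{-2}\log\frac2\delta)$ calls to an exact model counter and a uniform sampler, on formulas containing at most two copies of $\varphi$, one obtains a value in $(1\pm\varepsilon)H(O\mid C)$ with probability at least $1-\delta$.*

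Preconditions that relate the controlled input to the secret can make $C$ nonuniform. Theorem 3 covers moderate nonuniformity, and Theorem 2 covers the general case. Our lower bounds apply to algorithms that use the solvers only through $\mathsf{PROC}^k$. They do not restrict methods that inspect the formula or make other kinds of counting queries.

## 6 Conclusion

The guarantee of [GJM22], a cost independent of the entropy, does not extend to conditional entropy with their oracle. A second copy restores it when the conditioning variable is uniform, and lowers the exponent of $1/H$ from $1$ to $1/2$ in general. Further copies do not lower the exponent, and no number of copies gives such a saving for mutual information.

We have not optimized the powers of $m$ and $1/\varepsilon$ in Theorem 2. Faster mass estimation [AFL25] may help to reduce them. It also remains open whether the square-root law holds when the oracle reveals the exact probability $D^{\otimes k}(S)$ of each queried event for $k\ge2$. Lemma 9 does not cover that oracle, since its answer can depend on a column that is never sampled.
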